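\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fh}{\mathbf{h}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\fG}{\mathbf{G}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fX}{\mathbf{X}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\fU}{\mathbf{U}}
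\newcommand{\fW}{\mathbf{W}}
\newcommand{\fS}{\boldsymbol{\Sigma}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\bG}{\mathcal{G}_{\fh}}
\newcommand{\CI}{\mathbb{C}_{\rm I}}
\newcommand{\Pm}{P_{\max}}
\newcommand{\mah}{\mathfrak{m}}

\begin{document}

\title{Capacity and Second-Order Bounds for Identification over ISI Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic identification over the Gaussian channel with inter-symbol interference (ISI) under a peak constraint. For $\mathcal{O}(n^\kappa)$ bounded taps, with any $\kappa\ge0$ and with spectral nulls allowed, we determine the capacity in the scale $2^{(n\log n)R}$. If the frequency response is bounded away from zero, the capacity lies in $[1/2,(1+\kappa)/2]$, and every value in this interval occurs. We then study the term linear in $n$, for fixed error probabilities and under a non-degeneracy condition. The condition holds for every fixed impulse response and for all responses bounded away from zero. We show that ISI with convolution matrix $\fH$ changes the optimal log code size by $\frac12\log\det(\fH^T\fH)+o(n)$. For sufficiently small fixed errors, we determine the optimal log code size to within $1.16$ bits per channel use. The converse uses the I-MMSE relation and is exponentially stronger than any bound based on pairwise separation alone.
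\end{abstract}

\section{Introduction}

In identification \cite{AD89}, the receiver selects one message and tests whether it was the one sent. With a deterministic encoder and Gaussian noise, the number of messages grows as $2^{(n\log n)R}$ in the codeword length $n$. For the channel without ISI, distance decoding achieves $R=1/4$ \cite{SPBD22} and galaxy codes achieve $3/8$ \cite{Galaxy}. Colomer, Deppe, Boche and Winter \cite{CDBW} reached the capacity $1/2$ by nesting spherical codes in orthogonal subspaces. Huffmann and Boche \cite{HB} used lattices to obtain the same value for additive Gaussian noise with memory under $p$-norm input constraints.

Salariseddigh and Deppe \cite{SD} considered the discrete-time Gaussian channel with ISI (DTGC-ISI) with $K=n^\kappa$ taps and a peak constraint. For $\kappa<1/2$, bounded taps and a frequency response bounded away from zero, they proved
\begin{equation}\label{eq:old}
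\frac{1-2\kappa}{4}\le\CI(\bG)\le1+\kappa .
\end{equation}
They left spectral nulls and the range $\kappa\in[1/2,1]$ open. Related bounds for colored noise and multiple antennas appear in \cite{SDcol,SDmimo}. A converse for linear Gaussian channels in terms of the largest singular value is given in \cite{CDBWrel}; for bounded taps it yields $1/2+\kappa$.

The converses in \cite{HB,SD,CDBWrel} compare two codewords at a time. An identification test, however, must reject all wrong codewords at once, and hence every mixture of them. We show that this costs an exponential factor in the code size. Our contributions are as follows.
\begin{itemize}[leftmargin=0mm]
\item[] \textbf{Exact Capacity:} For $\mathcal O(n^\kappa)$ bounded taps and any $\kappa\ge0$, Theorem~\ref{th:cap} gives the capacity as a normalized log-determinant, with no assumption on the spectrum. Under the hypotheses of \eqref{eq:old}, the capacity lies in $[1/2,(1+\kappa)/2]$.
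\item[] \textbf{Effect of ISI:} For fixed errors and under the non-degeneracy condition \textbf{C3} below, Theorem~\ref{th:isi} determines the difference between the optimal log code sizes with and without ISI up to $o(n)$.
\item[] \textbf{Linear Term:} Under \textbf{C3}, Theorem~\ref{th:lin} gives an explicit upper bound that lies more than $1.22$ bits per channel use below anything pairwise separation can give. For sufficiently small fixed errors, it is achievable to within $1.16$ bits per channel use. We do not close this last gap.
\end{itemize}
The value $1/2$ for well-conditioned channels is to be expected from \cite{CDBW,HB}. The new points are the general formula and the results on the linear term. Our construction takes the idea of orthogonal layers from \cite{CDBW}, which builds on \cite{Galaxy}, and the distance test from \cite{SPBD22}. We use random directions, expurgation and geometrically growing radii to keep the total loss linear in $n$. In the converse, analyzing a code through its MMSE curve follows \cite{GSV,BS}. The smallness of the posterior covariance at most noise levels is a known tool from stochastic localization \cite{EM}.

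\textbf{Notations:} Vectors are columns, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\log$ for base $2$ and $\ln$ for base $\eu$. The closed ball of radius $\rho$ about the origin of $\R^n$ is $\sB^n_\rho$, and $\log\Vol(\sB_\rho^n)=\frac n2\log(2\pi\eu\rho^2/n)+\mathcal O(\log n)$. Sums of sets are Minkowski sums. The orthogonal projection onto a subspace $\sV$ is $\Pi_\sV$, and $Q$ is the standard Gaussian tail function.

\section{System Model and Coding Preliminaries}

\subsection{Discrete-Time Gaussian Channel with ISI}
The channel $\bG$ has a real channel impulse response (CIR) $\fh=(h_k)_{k=0}^{K-1}$ with $h_0h_{K-1}\ne0$. The CIR is known to both parties and may depend on $n$. An input $\fx\in[-\Pm,\Pm]^n$ produces the output
\[
\fY=\fH\fx+\sigma_Z\fZ\in\R^{\bar n},\qquad \bar n=n+K-1 .
\]
Here $\fH=[h_{i-j}]$ is the $\bar n\times n$ convolution matrix, and $\Pm,\sigma_Z>0$ are constants. Throughout, $\fZ$ denotes a standard Gaussian vector of the appropriate dimension. The matrix $\fG=\fH^T\fH$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. The frequency response $H$ and the Mahler measure $\mah(\fh)$ are given by
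\[
H(\omega)=\sum_{k=0}^{K-1} h_k\eu^{-\mathrm ik\omega},\qquad
\log\mah(\fh)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|H(\omega)|\dd\omega .
\]

\subsection{Identification Coding}
\begin{definition}[Code]
A code with errors $(e_1,e_2)$ for $\bG$ consists of codewords $\fc_1,\dots,\fc_M\in[-\Pm,\Pm]^n$ and measurable sets $\mathsf D_1,\dots,\mathsf D_M\subset\R^{\bar n}$ such that
\[
\Pr(\fY\notin\mathsf D_i\mid\fc_i)\le e_1\quad\text{(type I)},\qquad
\Pr(\fY\in\mathsf D_i\mid\fc_j)\le e_2\quad\text{(type II)}
\]
for all $i$ and all $j\ne i$. The largest such $M$ is $M^*_n(\fh)$. For the ISI-free channel $\fh=(1)$ we write $M_n^*(1)$.
\end{definition}

\begin{definition}[Capacity]
A rate $R\ge0$ is achievable if, for all $e_1,e_2>0$, we have $M_n^*(\fh)\ge2^{(n\log n)R}$ for all large $n$. The capacity $\CI(\bG)$ is the supremum of the achievable rates.
\end{definition}

From now on $e_1,e_2>0$ are fixed with $e_1+e_2<1$, and
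\[
d\triangleq Q^{-1}(e_1)+Q^{-1}(e_2)>0 .
\]

We use a geometric form of the problem. An \emph{$(\alpha,\beta)$-code in} a set $\sA\subset\R^m$ is a finite family of points $\fc_i\in\sA$ and tests $g_i:\R^m\to[0,1]$ with $\E g_i(\fc_i+\fZ)\ge1-\alpha$ and $\E g_i(\fc_j+\fZ)\le\beta$ for $j\ne i$. Let $N(\sA)$ be the largest size of an $(e_1,e_2)$-code in $\sA$. Randomized tests give no advantage: for finitely many atomless probability measures $\mu_j$ and a test $g$, there is a set $\mathsf D$ with $\mu_j(\mathsf D)=\int g\dd\mu_j$ for all $j$ \cite{DWW}.

The matrix $\fH$ is $\fG^{1/2}$ followed by an isometry, and the part of $\fY$ orthogonal to the range of $\fH$ is independent noise. Therefore
\begin{equation}\label{eq:body}
M^*_n(\fh)=N(\sA_\fh),\qquad \sA_\fh\triangleq\sigma_Z^{-1}\fG^{1/2}[-\Pm,\Pm]^n,\qquad
\Vol(\sA_\fh)=\Big(\frac{2\Pm}{\sigma_Z}\Big)^n\sqrt{\det\fG}.
\end{equation}
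By the Neyman--Pearson lemma, for any test $g$ and $\alpha,\beta\in(0,1)$,
\begin{equation}\label{eq:NP}
\E g(\fx+\fZ)\ge1-\alpha,\quad \E g(\fx'+\fZ)\le\beta
\quad\Longrightarrow\quad \|\fx-\fx'\|\ge Q^{-1}(\alpha)+Q^{-1}(\beta).
\end{equation}
In particular, the points of an $(e_1,e_2)$-code are at least $d$ apart.

\section{Identification Capacity of the DTGC-ISI}

\subsection{Main Results}
Each result states which of the following conditions it needs. The constants in them do not depend on $n$.
\begin{itemize}[leftmargin=*]
\item \textbf{C1 (Bounded Taps):} $|h_k|\le L$ for all $k$, and $K=\mathcal O(n^\kappa)$ for some $\kappa\ge0$.
\item \textbf{C2 (No Spectral Nulls):} $|H(\omega)|\ge H_{\min}>0$ for all $\omega$.
\item \textbf{C3 (Non-Degeneracy):} $\log\det(\fI+(n\fG)^{-1})=\sum_i\log\big(1+\frac1{n\lambda_i}\big)=o(n)$.
\end{itemize}
The hypotheses of \eqref{eq:old} imply \textbf{C1} and \textbf{C2}. By Parseval's identity, \textbf{C2} gives $\lambda_n\ge H_{\min}^2$. Hence \textbf{C2} implies \textbf{C3}, whatever the value of $K$.

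\begin{theorem}[Capacity]\label{th:cap}
Under \textbf{C1},
\begin{equation}\label{eq:logdet}
\log M_n^*(\fh)=\tfrac12\log\det(\fI+n\fG)+\mathcal O(n),
\qquad\text{so that}\qquad
\CI(\bG)=\liminf_{n\to\infty}\frac{\log\det(\fI+n\fG)}{2n\log n}.
\end{equation}
If in addition $K=o(n)$, then
\begin{equation}\label{eq:spec}
\CI(\bG)=\liminf_{n\to\infty}\frac1{4\pi\log n}\int_{-\pi}^\pi\log\big(1+n|H(\omega)|^2\big)\dd\omega .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Assume \textbf{C1}, and assume either \textbf{C2} or $\inf_n|h_0|>0$. Then
\[
\frac12\le\CI(\bG)\le\frac{1+\kappa}2 .
\]
The capacity is $1/2$ if $\|\fh\|\le n^{o(1)}$, and in particular if $\sum_k|h_k|$ is bounded uniformly in $n$. Every value in the interval is attained by a sequence of CIRs satisfying \textbf{C1} and \textbf{C2}. Under \textbf{C1}, \textbf{C2} and $K=o(n)$,
\[
\CI(\bG)=\frac12+\liminf_{n\to\infty}\frac{\log\mah(\fh)}{\log n}.
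\]
\end{corollary}

\begin{theorem}[Effect of ISI]\label{th:isi}
Under \textbf{C3}, with the same $\Pm,\sigma_Z,e_1,e_2$ on both sides,
\begin{equation}\label{eq:isi}
\log M_n^*(\fh)=\log M_n^*(1)+\tfrac12\log\det\fG+o(n).
\end{equation}
Moreover, suppose that \textbf{C1} holds, that $K\log n=o(n)$, and that
\begin{equation}\label{eq:C3spec}
\int_{-\pi}^\pi\log\Big(1+\frac1{n|H(\omega)|^2}\Big)\dd\omega\to0 .
\end{equation}
Then \textbf{C3} holds and $\frac12\log\det\fG=n\log\mah(\fh)+o(n)$.
\end{theorem}

\begin{theorem}[Linear Term]\label{th:lin}
Let
\[
\Xi_n\triangleq\frac n2\log\frac{n\Pm^2}{\pi\eu^2\sigma_Z^2d^2}+\frac12\log\det\fG .
\]
\begin{enumerate}[label=(\alph*)]
\item Under \textbf{C3}, $\ \log M_n^*(\fh)\le\Xi_n+o(n)$.
\item There is an absolute constant $d_*$ with the following property. If $e_1\le1/2$ and $d\ge d_*$, then $\log M_n^*(\fh)\ge\Xi_n-1.16\,n$ for all large $n$ and every CIR.
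\end{enumerate}
\end{theorem}

The lower bounds are proved in Subsection~\ref{sec:ach} and the upper bounds in Subsection~\ref{sec:conv}. The spectral statements and Corollary~\ref{cor} are derived in Appendix~\ref{app:toep} from the following finite-length form of Szeg\H{o}'s theorem \cite{GS}, which is also proved there.

\begin{lemma}[Toeplitz Determinants]\label{lem:toep}
For $t>0$ let $S(t)=\frac1{2\pi}\int_{-\pi}^\pi\log(1+t|H(\omega)|^2)\dd\omega$. Then
\[
nS(t)\le\log\det(\fI+t\fG)\le\bar nS(t).
\]
\end{lemma}

\begin{remark}
The results cover the following special cases.
\begin{itemize}[leftmargin=*]
\item \textbf{Fixed CIR:} Since $\log|H|$ is integrable, \eqref{eq:C3spec} holds by dominated convergence, even if $H$ has zeros. The capacity is $1/2$, and ISI changes $\log M^*_n$ by $n\log\mah(\fh)+o(n)$. For $\fh=(1,\pm1)$ the change is $o(n)$.
\item \textbf{Growing $K$ with many nulls:} Let $\fh=(1,\dots,1)$ with $K\log n=o(n)$. Then $|H(\omega)|\ge|\sin(K\omega/2)|$, so \eqref{eq:C3spec} holds. Since $\mah(\fh)=1$, the change is again $o(n)$.
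\item \textbf{Growing $K$ with a gain:} Let $\kappa\in(0,1)$, and let $\fh$ list the coefficients of $\prod_{j=0}^{J-1}(1+z^{3^j}-z^{2\cdot3^j})$, where $J=\lfloor\kappa\log_3n\rfloor$. These are the first $3^J$ terms of one fixed $\pm1$ sequence. Each factor has modulus at least $1$ on the unit circle and Mahler measure $\varphi=(1+\sqrt5)/2$. Thus $\CI(\bG)=\frac12+\kappa\log_3\varphi\approx\frac12+0.438\kappa$.
\end{itemize}
\end{remark}

\begin{remark}
A maximal subset of $\sA_\fh$ with minimum distance $d$ has at least $\Vol(\sA_\fh)/\Vol(\sB_d^n)$ points, and any two of its points form an $(e_1,e_2)$-code. On the other hand, \eqref{eq:body} gives
\begin{equation}\label{eq:Xi}
\Xi_n=\log\frac{\Vol(\sA_\fh)}{\Vol(\sB^n_{\sqrt{2\eu}\,d})}+\mathcal O(\log n).
\end{equation}
Since $\log\sqrt{2\eu}>1.22$, no bound on sphere-packing densities, combined with pairwise separation, can give Theorem~\ref{th:lin}(a).
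\end{remark}

\begin{remark}
Some condition like \textbf{C3} is needed. Under \textbf{C1}, Theorem~\ref{th:cap} shows that the remainder in \eqref{eq:isi} equals $\frac12\log\det(\fI+(n\fG)^{-1})+\mathcal O(n)$. So \eqref{eq:isi} fails whenever this log-determinant is superlinear.
\end{remark}

\subsection{Achievability}\label{sec:ach}
We start from a seed code in a small ball, enlarge it one dimension at a time, and fill $\sA_\fh$ with translates of the result. A one-point seed gives the lower bounds in Theorems~\ref{th:cap} and~\ref{th:lin}. A nearly optimal seed gives the one needed for Theorem~\ref{th:isi}. Put $b=Q^{-1}(e_2)$.

\begin{lemma}[Adding a Layer]\label{lem:layer}
Let $m\ge1$, $\rho\ge0$, and let $a,r$ satisfy $0<\delta\le r$, where $\delta=a+b$. Put $\rho'=\sqrt{\rho^2+r^2}$ and $q=1-(r-\delta)^2/\rho'^2$. If $\sB^m_\rho$ contains an $(\alpha,e_2)$-code of size $M$, then $\sB^{m+1}_{\rho'}$ contains an $(\alpha+Q(a),e_2)$-code of size at least $\frac12Mq^{-m/2}$.
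\end{lemma}

\begin{proof}
\textbf{Codebook Construction:} Let $(\fc_i,g_i)$ be the given code. Draw $J=\lceil q^{-m/2}\rceil$ independent uniform unit vectors $\fu_j\in\R^{m+1}$. Let $T_j:\R^m\to\fu_j^\perp$ be a linear isometry depending measurably on $\fu_j$, and put
\[
\fx_{ji}=r\fu_j+T_j\fc_i\in\sB_{\rho'}^{m+1}.
\]
Delete $\fx_{ji}$ if $\langle\fx_{ji},\fu_{j'}\rangle>r-\delta$ for some $j'\ne j$.

A cap of angular radius $\theta\le\pi/2$ on the unit sphere of $\R^{m+1}$ has normalized measure at most $\frac12\sin^m\theta$, because
\[
\int_0^\theta\sin^{m-1}\phi\dd\phi=\sin^m\theta\int_0^1\frac{y^{m-1}\dd y}{\sqrt{1-y^2\sin^2\theta}}\le\sin^m\theta\int_0^{\pi/2}\sin^{m-1}\phi\dd\phi .
\]
Each point is therefore deleted with probability at most $\frac12(J-1)q^{m/2}\le\frac12$. Fix a realization with at least $JM/2$ survivors.

\textbf{Decoding:} The test for $\fx_{ji}$ is $\mathbf 1\{\langle\fy,\fu_j\rangle\ge r-a\}\,g_i(T_j^T\fy)$.

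\textbf{Type I:} We have $\langle\fx_{ji},\fu_j\rangle=r$ and $T_j^T\fx_{ji}=\fc_i$. The error is thus at most $Q(a)+\alpha$.

\textbf{Type II:} If $\fx_{ji'}$ is sent with $i'\ne i$, the second factor has mean at most $e_2$. If a survivor $\fx_{j'i'}$ is sent with $j'\ne j$, then $\langle\fx_{j'i'},\fu_j\rangle\le r-a-b$. The first factor then has mean at most $Q(b)=e_2$.
\end{proof}

Next, fix constants $a\ge0$ and $0\le\rho_0<\rho_1$. For $\ell\ge1$ define
\[
\rho_\ell=(5/3)^{\ell-1}\rho_1,\qquad r_\ell=\sqrt{\rho_\ell^2-\rho_{\ell-1}^2},\qquad\delta_\ell=a+b+2\sqrt\ell .
\]
Note that $r_\ell=\frac43\rho_{\ell-1}$ for $\ell\ge2$. Let $\Lambda=\lceil2\ln n\rceil$ and
\begin{equation}\label{eq:Psi}
\Psi=(\rho_0^2+2r_1\delta_1-\delta_1^2)\prod_{\ell\ge2}\Big(1+\frac{2r_\ell\delta_\ell-\delta_\ell^2}{\rho_{\ell-1}^2}\Big).
\end{equation}

\begin{lemma}[Filling a Set]\label{lem:fill}
Assume $0<\delta_\ell\le r_\ell$ for all $\ell$. Suppose that $\sB^{n-\Lambda}_{\rho_0}$ contains an $(\alpha,e_2)$-code of size $M_0$, where $\alpha+Q(a)\le e_1$. Then for all large $n$ and every compact $\sA\subset\R^n$,
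\[
N(\sA)\ge2^{-o(n)}M_0\,\frac{\Vol(\sA)}{\Vol(\sB^n_{\sqrt\Psi})}.
\]
Neither the threshold on $n$ nor the $o(n)$ term depends on $\sA$ or on the seed code.
\end{lemma}

\begin{proof}
\textbf{Codebook Construction:} Apply Lemma~\ref{lem:layer} for $\ell=1,\dots,\Lambda$, with $r_\ell$ and $a+2\sqrt\ell$ in place of $r$ and $a$. For $a,t\ge0$ we have $Q(a+t)\le Q(a)\eu^{-t^2/2}$. The type I error thus grows by at most $Q(a)\sum_\ell\eu^{-2\ell}\le Q(a)/2$. The successive values of $q$ are
\[
q_\ell=\frac{\rho_{\ell-1}^2+2r_\ell\delta_\ell-\delta_\ell^2}{\rho_\ell^2}\le1,\qquad\text{and}\qquad\prod_{\ell\le\Lambda}q_\ell\le\frac{\Psi}{\rho_\Lambda^2}.
\]
We obtain an $(e_1-Q(a)/2,e_2)$-code $\mathsf C\subset\sB^n_{\rho_\Lambda}$ with $|\mathsf C|\ge2^{-\Lambda}M_0(\rho_\Lambda^2/\Psi)^{(n-\Lambda)/2}$.

We may assume $\Vol(\sA)>0$. Put $\sA'=\sA+\sB^n_{\rho_\Lambda}$ and $v=\Vol(\sB^n_{\rho_\Lambda+\sqrt n})$. Draw $J=\lceil\Vol(\sA')/(2v)\rceil$ independent uniform centers $\fz_j\in\sA'$. For $\fc\in\mathsf C$, keep the point $\fz_j+\fc$ if it lies in $\sA$ and is farther than $\rho_\Lambda+\sqrt n$ from every other center. The first event has probability $\Vol(\sA)/\Vol(\sA')$. Given $\fz_j$, the second fails with probability at most $(J-1)v/\Vol(\sA')\le1/2$. Some realization therefore keeps at least $|\mathsf C|\Vol(\sA)/(4v)$ points. Since $\rho_\Lambda\ge\frac35\rho_1n$ and $\Lambda\log\rho_\Lambda=\mathcal O(\log^2n)$, this is the claimed number.

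\textbf{Decoding:} The test for $\fz_j+\fc$ applies the test of $\fc$ to $\fy-\fz_j$, and also requires $\|\fy-\fz_j-\fc\|^2\le3n/2$.

\textbf{Type I:} By Chebyshev's inequality, the new requirement adds at most $8/n$. This is below $Q(a)/2$ for large $n$.

\textbf{Type II:} A different point with the same center is accepted with probability at most $e_2$. A kept point with another center differs from $\fz_j+\fc$ by a vector $\fv$ with $\|\fv\|^2\ge n$. The variable $\|\fv+\fZ\|^2$ has mean $n+\|\fv\|^2$ and variance $2n+4\|\fv\|^2$. Such a point is therefore accepted with probability at most $24/n$, which is below $e_2$ for large $n$.
\end{proof}

\textbf{Rate Analysis for Theorem~\ref{th:lin}(b):} Take $\rho_0=0$ and the one-point code whose test always accepts, so that $\alpha=0$ and $M_0=1$. Take $a=Q^{-1}(e_1)\ge0$ and $\rho_1=4d$. For $d\ge1$ we have $\delta_\ell=d+2\sqrt\ell\le r_\ell$. The quantity $\Psi$ depends only on $d$, and dominated convergence in \eqref{eq:Psi} gives
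\[
\lim_{d\to\infty}\frac{\Psi}{d^2}=7\prod_{k\ge0}\Big(1+\frac83x_k-x_k^2\Big),\qquad x_k=\frac14\Big(\frac35\Big)^k .
\]
The first six factors have product less than $3.545$. The others have product at most $\exp(\frac83\sum_{k\ge6}x_k)=\eu^{0.07776}<1.081$. The limit is thus below $26.9$, and $\Psi\le27d^2$ for all $d\ge d_*$, where $d_*$ is absolute. Lemma~\ref{lem:fill} now gives
\begin{equation}\label{eq:27}
N(\sA)\ge2^{-o(n)}\Vol(\sA)/\Vol(\sB^n_{\sqrt{27}\,d})
\end{equation}
uniformly over compact $\sA\subset\R^n$. Since $\frac12\log(27/(2\eu))<1.157$, the claim follows from \eqref{eq:Xi}.

\textbf{Rate Analysis for Theorem~\ref{th:cap}:} Decreasing the errors cannot increase $N$. So, for arbitrary $e_1,e_2$, \eqref{eq:27} provides constants $c>0$ and $k_0$ such that $N(\sA)\ge(ck)^{k/2}\Vol(\sA)$ for all $k\ge k_0$ and compact $\sA\subset\R^k$.

Let $k$ be the number of indices with $n\lambda_i\ge1$, and put $F=\frac12\sum_{i\le k}\log(n\lambda_i)$. Then $\frac12\log\det(\fI+n\fG)\le F+n/2$. If $k<k_0$, then $F=\mathcal O(\log n)$ because $\lambda_1\le K^2L^2$, and there is nothing to prove.

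Otherwise, let $\sV$ be the span of the first $k$ eigenvectors. By Vaaler's theorem \cite{Vaaler}, every $k$-dimensional central section of $[-\frac12,\frac12]^n$ has volume at least $1$. Hence $\sA_\fh\cap\sV$ has $k$-dimensional volume at least $(2\Pm/\sigma_Z)^k\prod_{i\le k}\sqrt{\lambda_i}$. Coding inside $\sV$, with the output projected onto $\sV$, gives
\[
\log M_n^*(\fh)\ge F-\tfrac k2\log(n/k)-\mathcal O(k)\ge F-\mathcal O(n).
\]

\textbf{Rate Analysis for Theorem~\ref{th:isi}:} Define the local density
\[
D_n(\rho)\triangleq N(\sB^n_\rho)/\Vol(\sB^n_\rho).
\]
To use an optimal code in $\sB^n_\rho$ as a seed, we must free $\Lambda$ dimensions and a part of the type I error. The next lemma, proved in Appendix~\ref{app:slack}, does this.

\begin{lemma}[Error Reduction by Dilation]\label{lem:slack}
For every sufficiently large fixed $\rho$ and all large $n$, the ball $\sB^{n-\Lambda}_{\rho+1}$ contains an $(e_1-\rho^{-3},e_2)$-code of size at least $2^{-o(n)}N(\sB^n_\rho)$.
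\end{lemma}

Use this seed in Lemma~\ref{lem:fill}, with $\rho_0=\rho+1$, $\rho_1=\frac53\rho_0$ and $a=Q^{-1}(\rho^{-3})=\mathcal O(\sqrt{\log\rho})$. For large $\rho$ we have $a\ge0$ and $0<\delta_\ell\le r_\ell$ for all $\ell$. Also,
\[
\Psi\le\rho_0^2\exp\Big(\frac83\sum_{\ell\ge1}\frac{\delta_\ell}{\rho_{\ell-1}}\Big)=\rho^2\Big(1+\mathcal O\Big(\frac{\sqrt{\log\rho}}{\rho}\Big)\Big).
\]
Thus for every $\gamma>0$ there is a fixed $\rho$ such that, for all large $n$ and all compact $\sA\subset\R^n$,
\begin{equation}\label{eq:loclow}
N(\sA)\ge2^{-\gamma n}D_n(\rho)\Vol(\sA).
\end{equation}

\subsection{Upper Bound (Converse Proof)}\label{sec:conv}
We first prove the bound in Theorem~\ref{th:cap}. We then reduce the other two theorems to codes in a ball of constant radius, and finally bound the size of such codes.

We need one fact on ellipsoids. If two centered coaxial ellipsoids have semi-axes $u_i$ and $v_i$, then for every $\epsilon>0$ their sum lies in the coaxial ellipsoid with squared semi-axes
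\begin{equation}\label{eq:ell}
(1+\epsilon)u_i^2+(1+1/\epsilon)v_i^2 .
\end{equation}
This follows by applying $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ to the support functions.

\textbf{Converse for Theorem~\ref{th:cap}:} The set $\sA_\fh$ lies in an ellipsoid with squared semi-axes $n\Pm^2\lambda_i/\sigma_Z^2$. By \eqref{eq:NP}, the open balls of radius $d/2$ about the codewords are disjoint. Comparing volumes and using \eqref{eq:ell} with $\epsilon=1$,
\[
\log M_n^*(\fh)\le\frac12\sum_{i=1}^n\log\Big(2+\frac{8n\Pm^2\lambda_i}{\sigma_Z^2d^2}\Big)\le\frac12\log\det(\fI+n\fG)+\mathcal O(n).
\]
This completes the proof of \eqref{eq:logdet}.

\textbf{Reduction to a Ball:} Let $\mathsf C$ be an $(e_1,e_2)$-code in $\sA$. The function $\fz\mapsto|\mathsf C\cap(\fz+\sB^n_\rho)|$ has integral $|\mathsf C|\Vol(\sB^n_\rho)$. It is at most $N(\sB^n_\rho)$, and it vanishes outside $\sA+\sB^n_\rho$. Hence
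\begin{equation}\label{eq:locup}
N(\sA)\le D_n(\rho)\Vol(\sA+\sB^n_\rho).
\end{equation}

\begin{lemma}[Volume of a Neighborhood]\label{lem:vol}
Under \textbf{C3}, for every fixed $\rho$ we have $\Vol(\sA_\fh+\sB^n_\rho)\le2^{o(n)}\Vol(\sA_\fh)$.
\end{lemma}

The proof is in Appendix~\ref{app:vol}. Given $\gamma>0$, choose $\rho$ as in \eqref{eq:loclow}. Then \eqref{eq:loclow}, \eqref{eq:locup} and Lemma~\ref{lem:vol} give
\[
-\gamma n\le\log M_n^*(\fh)-\log\Vol(\sA_\fh)-\log D_n(\rho)\le o(n).
\]
The same holds for the ISI-free channel, with the same $D_n(\rho)$. Subtracting, using \eqref{eq:body} and letting $\gamma\to0$ proves \eqref{eq:isi}.

\textbf{Codes in a Ball:} The next lemma strengthens \eqref{eq:NP}. It says that each codeword is separated from all others within a single subspace of bounded dimension. The proof is in Appendix~\ref{app:sub}.

\begin{lemma}[Separation in Few Directions]\label{lem:sub}
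For $\rho>0$ and $d_1\in(0,d)$ there is $k=k(\rho,d_1,e_1,e_2)$, independent of $n$, with the following property. For every point $\fc$ of an $(e_1,e_2)$-code in $\sB^n_\rho$ there is a subspace $\sV_\fc$ of dimension at most $k$ such that $\|\Pi_{\sV_\fc}(\fc'-\fc)\|\ge d_1$ for all other codewords $\fc'$.
\end{lemma}

\begin{lemma}[Local Converse]\label{lem:ball}
We have
\[
\limsup_{\rho\to\infty}\ \limsup_{n\to\infty}\Big(\frac1n\ln N(\sB^n_\rho)-\ln\rho\Big)\le-\frac12\ln(2\eu d^2).
\]
\end{lemma}

\begin{proof}
Fix $\rho$ and $0<d_0<d_1<d$. Put $\tau_*=1/(4d_0^2)$ and fix $\tau_0\in(0,\tau_*)$. Let $\fX$ be uniform on a code of size $M=N(\sB^n_\rho)$ in $\sB_\rho^n$. Let $\Pi=\Pi_{\sV_\fX}$ be the projection from Lemma~\ref{lem:sub}.

\emph{Step 1: an auxiliary channel.} For $\tau>0$ let
\[
\fY=\fX+\fW,\qquad\fW=\fZ/\sqrt{n\tau},\qquad\hat\fX=\E[\fX\mid\fY],\qquad\fS=\operatorname{Cov}(\fX\mid\fY),
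\]
with $\fZ$ independent of $\fX$. Put $\fU=\hat\fX-\fX$, so that $\|\fU\|\le2\rho$. Let $s(\tau)=\E\|\fU\|^2\le\rho^2$, and let $I(\tau)=I(\fX;\fY)$ in nats. The I-MMSE relation \cite{GSV} and the formula for the derivative of the MMSE \cite{PP}, both valid for bounded inputs, read in this scaling
\begin{equation}\label{eq:immse}
I'(\tau)=\frac n2\,s(\tau),\qquad s'(\tau)=-n\,\E\|\fS\|_F^2 .
\end{equation}
Call $\tau\in[\tau_0,2\tau_*]$ \emph{good} if $\E\|\fS\|_F^2\le n^{-1/2}$. By \eqref{eq:immse}, $\int_0^\infty\E\|\fS\|_F^2\dd\tau\le\rho^2/n$. The other values in $[\tau_0,2\tau_*]$ therefore have measure at most $\rho^2n^{-1/2}$.

\emph{Step 2: moment bounds.} Let $\tau$ be good. Draw $\fX'$ from the posterior of $\fX$ given $\fY$, conditionally independently of $\fX$. Then
\begin{align}
\E\|\Pi\fW\|^2&\le k/(n\tau),\qquad \E\big(\|\fW\|^2-1/\tau\big)^2=2/(n\tau^2),\label{eq:m1}\\
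\E\|\Pi(\fX'-\hat\fX)\|^2&=\E\tr(\Pi\fS)\le\sqrt k\,n^{-1/4},\label{eq:m2}\\
\E|\langle\fU,\fW-\fU\rangle|&\le\E\big[\|\fS\|_F^{1/2}\|\fY-\hat\fX\|\big]\le n^{-1/8}\tau^{-1/2},\label{eq:m3}\\
\E\langle\fX-\hat\fX,\fX'-\hat\fX\rangle^2&=\E\|\fS\|_F^2\le n^{-1/2}.\label{eq:m4}
\end{align}
Here \eqref{eq:m1} holds because $\Pi$ is a function of $\fX$ and is thus independent of $\fW$. For \eqref{eq:m2}, condition on $(\fX,\fY)$. For \eqref{eq:m3} and \eqref{eq:m4}, condition on $\fY$. In \eqref{eq:m3} we also use the Cauchy--Schwarz inequality and the identity $\fW-\fU=\fY-\hat\fX=\E[\fW\mid\fY]$, which gives $\E\|\fY-\hat\fX\|^2\le1/\tau$.

\emph{Step 3: a constraint on the estimation error.} Write $o_P(1)$ for terms that tend to zero in probability, uniformly over good $\tau$. By \eqref{eq:m3} and \eqref{eq:m1},
\[
\|\fU\|^2=\langle\fU,\fW\rangle+o_P(1)=\langle\fU-\Pi\fU,\fW\rangle+o_P(1)\le\tau^{-1/2}\|\fU-\Pi\fU\|+o_P(1).
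\]
Squaring gives
\[
\|\Pi\fU\|^2\le\|\fU\|^2-\tau\|\fU\|^4+o_P(1).
\]
On the event $\fX'\ne\fX$, Lemma~\ref{lem:sub} and \eqref{eq:m2} give
\[
\|\Pi\fU\|\ge\|\Pi(\fX'-\fX)\|-\|\Pi(\fX'-\hat\fX)\|\ge d_1-o_P(1).
\]
On the event $\fX'=\fX$, the inner product in \eqref{eq:m4} equals $\|\fU\|^2$. Hence, with probability $1-o(1)$ uniformly over good $\tau$,
\begin{equation}\label{eq:dich}
\text{either}\quad\fX'=\fX\ \text{ and }\ \|\fU\|^2\le n^{-1/8},\qquad\text{or}\quad\|\fU\|^2-\tau\|\fU\|^4>d_0^2 .
\end{equation}

\emph{Step 4: integration.} For good $\tau\le\tau_*$, solve the quadratic inequality in \eqref{eq:dich} and take expectations. This gives, uniformly,
\[
s(\tau)\le\frac{1+\sqrt{1-\tau/\tau_*}}{2\tau}+o(1).
\]
For $\tau\ge\tau_*$ the second alternative in \eqref{eq:dich} is impossible, since $x-\tau x^2\le1/(4\tau)\le d_0^2$. Choose good values $\tau_n\ge\tau_*$ with $\tau_n\to\tau_*$. At $\tau_n$ we have $\Pr(\fX'\ne\fX)\to0$, so Fano's inequality gives $(1-o(1))\ln M\le I(\tau_n)+\ln2$.

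The Gaussian capacity formula gives $I(\tau_0)\le\frac n2\ln(1+\tau_0\rho^2)$. Integrate $I'$ from $\tau_0$ to $\tau_n$, using $s\le\rho^2$ on $[\tau_*,\tau_n]$ and at the values that are not good. We get
\begin{align*}
\limsup_{n\to\infty}\frac{\ln M}n&\le\frac12\ln(1+\tau_0\rho^2)+\frac12\int_{\tau_0}^{\tau_*}\frac{1+\sqrt{1-\tau/\tau_*}}{2\tau}\dd\tau\\
&=\frac12\ln\big(\tau_*(\rho^2+1/\tau_0)\big)-\frac12\int_{\tau_0/\tau_*}^1\frac{1-\sqrt{1-u}}{2u}\dd u .
\end{align*}
The substitution $w=\sqrt{1-u}$ shows that $\int_0^1\frac{1-\sqrt{1-u}}{2u}\dd u=\int_0^1\frac{w}{1+w}\dd w=1-\ln2$. Subtract $\ln\rho$, let $\rho\to\infty$, and then let $\tau_0\to0$. The bound becomes $\frac12\ln(2\tau_*/\eu)=-\frac12\ln(2\eu d_0^2)$. Finally let $d_0\to d$.
\end{proof}

\textbf{Converse for Theorem~\ref{th:lin}:} By Lemma~\ref{lem:ball}, for every $\gamma>0$ there is a fixed $\rho$ such that $D_n(\rho)\le2^{\gamma n}/\Vol(\sB^n_{\sqrt{2\eu}\,d})$ for large $n$. Then \eqref{eq:locup}, Lemma~\ref{lem:vol} and \eqref{eq:Xi} give $\log M^*_n(\fh)\le\Xi_n+\gamma n+o(n)$. Since $\gamma$ is arbitrary, part (a) follows.

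\section{Conclusions and Outlook}
For polynomially many bounded taps, the identification capacity of the DTGC-ISI is a normalized log-determinant. This covers the spectral nulls and the range $\kappa\in[1/2,1]$ left open in \cite{SD}. For fixed errors and under \textbf{C3}, the optimal log code size depends on the CIR only through $\det\fG$, up to $o(n)$. If the errors are also sufficiently small, it is determined to within $1.16$ bits per channel use.

The exact linear coefficient remains open, and we have not shown that it exists as a limit. By Theorem~\ref{th:isi}, settling this for the ISI-free channel would settle it for all channels satisfying \textbf{C3}. Other open cases are the linear term when \textbf{C3} fails and the linear term for errors that decay with $n$.

\appendices

\section{Proof of Lemma~\ref{lem:toep}; Toeplitz Determinants and Their Consequences}\label{app:toep}
Fix $\phi$. For $0\le j<\bar n$ put $\omega_j=\phi+2\pi j/\bar n$ and $f_j=1+t|H(\omega_j)|^2\ge1$. Let $\mathbf F$ be the $\bar n\times n$ matrix with entries $\bar n^{-1/2}\eu^{-\mathrm ik\omega_j}$, $0\le k<n$. The discrete Parseval identity for sequences of length $\bar n$ gives $\mathbf F^*\mathbf F=\fI$ and $\fI+t\fG=\mathbf F^*\operatorname{diag}(f_j)\mathbf F$. By the Cauchy--Binet formula,
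\[
\det(\fI+t\fG)=\sum_{|\mathsf S|=n}p_{\mathsf S}\prod_{j\in\mathsf S}f_j,\qquad p_{\mathsf S}=|\det\mathbf F_{\mathsf S}|^2,
\]
where $\mathbf F_{\mathsf S}$ consists of the rows in $\mathsf S$. The weights $p_{\mathsf S}$ sum to one and do not depend on $\phi$. Concavity of the logarithm and $f_j\ge1$ yield
\[
\sum_{\mathsf S}p_{\mathsf S}\sum_{j\in\mathsf S}\log f_j\le\log\det(\fI+t\fG)\le\sum_j\log f_j .
\]
Each $\log f_j$ has average $S(t)$ over $\phi\in[0,2\pi]$. This proves the lemma.

\textbf{Spectral Statements:} If $K=o(n)$, then $\bar n/n\to1$, and \eqref{eq:spec} follows from \eqref{eq:logdet}. Letting $t\to\infty$ in the lower bound of the lemma gives
\begin{equation}\label{eq:szego}
\log\det\fG\ge2n\log\mah(\fh).
\end{equation}
Condition \eqref{eq:C3spec} says that $S(n)=\log n+2\log\mah(\fh)+o(1)$. Under \textbf{C1} we have $S(n)=\mathcal O(\log n)$. So if $K\log n=o(n)$, then
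\[
n\log n+2n\log\mah(\fh)\le\log\det(n\fG)\le\log\det(\fI+n\fG)\le\bar nS(n)=n\log n+2n\log\mah(\fh)+o(n).
\]
This proves the second part of Theorem~\ref{th:isi}.

\textbf{Proof of Corollary~\ref{cor}:} We have $\tr\fG=n\|\fh\|^2$. By \eqref{eq:szego} and the inequality of arithmetic and geometric means,
\[
\log n+2\log\mah(\fh)\le\tfrac1n\log\det(\fI+n\fG)\le\log(1+n\|\fh\|^2).
\]
Here $\|\fh\|^2\le KL^2$ and $\mah(\fh)\ge\inf_\omega|H(\omega)|$, while Jensen's formula gives $\mah(\fh)\ge|h_0|$. The two bounds and the case $\|\fh\|\le n^{o(1)}$ follow from \eqref{eq:logdet}. Since \textbf{C2} implies \eqref{eq:C3spec}, the last formula of the corollary follows from \eqref{eq:spec}.

It remains to attain every value in the interval. For $\kappa=0$ take $\fh=(1)$. For $\kappa>0$ take $K=\lceil n^\kappa\rceil$. By \cite{BBMST}, there are absolute constants $c_1,c_2>0$ such that, for every $K\ge3$, some $\pm1$ sequence of length $K$ has $c_1\sqrt K\le|H(\omega)|\le c_2\sqrt K$ for all $\omega$. Multiply this sequence by $K^{\gamma-1/2}$, where $\gamma\in[0,1/2]$. Then \textbf{C1} and \textbf{C2} hold, and all $\lambda_i$ lie in $[c_1^2K^{2\gamma},c_2^2K^{2\gamma}]$. By \eqref{eq:logdet}, the capacity is $1/2+\gamma\kappa$. \qed

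\section{Proof of Lemma~\ref{lem:slack}; Error Reduction by Dilation}\label{app:slack}
\emph{Step 1: removing $\Lambda$ coordinates.} Start with an optimal code in $\sB^n_\rho$. By the pigeonhole principle, a fraction $2^{-\mathcal O(\log^2n)}$ of its points share two properties. Their last $\Lambda$ coordinates lie in one cube of side $1/n$, and the squared norms of their first $n-\Lambda$ coordinates lie in one interval of length $d^2/4$.

Keep these points and replace their last $\Lambda$ coordinates by the center of the cube. Each point moves by at most $\sqrt\Lambda/n$, so each output distribution changes by $o(1)$ in total variation. The last coordinates are now the same for all points. We drop them, since the receiver can simulate the corresponding outputs. Multiplying all tests by a factor $1-o(1)$ restores the type II bound. The result is an $(e_1',e_2)$-code $\mathsf C\subset\sB^{n-\Lambda}_\rho$ with $e_1'=e_1+o(1)$.

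If $|\mathsf C|=1$, the test that always accepts proves the lemma. Otherwise, for distinct $\fc,\fc'\in\mathsf C$ and large $n$, \eqref{eq:NP} gives
\[
2\langle\fc,\fc-\fc'\rangle=\|\fc-\fc'\|^2+\|\fc\|^2-\|\fc'\|^2\ge d^2/2 .
\]
Thus $\fc\ne\mathbf 0$, and $\fu=\fc/\|\fc\|$ satisfies $\langle\fu,\fc-\fc'\rangle\ge d^2/(4\rho)$ for all $\fc'\ne\fc$.

\emph{Step 2: dilation.} Put $\epsilon=1/\rho$. Replace each $\fx\in\mathsf C$ by $\sqrt{1+2\epsilon}\,\fx$, which lies in $\sB^{n-\Lambda}_{\rho+1}$. The receiver draws a private standard Gaussian vector and rotates the pair formed by this vector and its observation. It obtains
\[
\fY_1=\sqrt{1+\epsilon}\,\fx+\fZ_1,\qquad\fY_2=\sqrt\epsilon\,\fx+\fZ_2,
\]
with $\fZ_1,\fZ_2$ independent and standard. Fix $\fc\in\mathsf C$ with test $g$. Put $t=\sqrt\epsilon\,d^2/(4\rho)$ and
\[
f(\fy)=\E\,g\Big(\frac{\fy+\sqrt\epsilon\,\fZ}{\sqrt{1+\epsilon}}\Big),\qquad
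w(\fy)=\mathbf 1\{\langle\fu,\fy-\sqrt\epsilon\,\fc\rangle\ge0\}-Q(t).
\]
The new test accepts with probability
\[
f(\fY_1)+f(\fY_1)\big(1-f(\fY_1)\big)w(\fY_2).
\]
This lies in $[0,1]$ because $|w|\le1$. Note that $\E f(\fY_1)=\E g(\fx+\fZ)$.

\textbf{Type II:} If $\fx\ne\fc$, then $\E w(\fY_2)\le0$ by Step 1. By independence, the acceptance probability is at most $e_2$.

\textbf{Type I:} Let $\fx=\fc$ and $p=\E g(\fc+\fZ)\ge1-e_1'$. Then $\E w(\fY_2)=\eta\triangleq\frac12-Q(t)$. Moreover, $\E f(\fY_1)^2=\E[g(\fc+\fZ')g(\fc+\fZ'')]$ for jointly Gaussian standard vectors $\fZ',\fZ''$ with correlation $1/(1+\epsilon)$. The Hermite expansion of $g$ and the bound $\operatorname{Var}g(\fc+\fZ)\le p(1-p)$ give $\E f(\fY_1)^2\le p^2+p(1-p)/(1+\epsilon)$. Hence
\[
\E\big[f(\fY_1)(1-f(\fY_1))\big]\ge\frac\epsilon{1+\epsilon}\,p(1-p).
\]
The new type I error is therefore at most
\[
(1-p)\Big(1-\frac{\epsilon\eta p}{1+\epsilon}\Big)\le e_1'\Big(1-\frac{\epsilon\eta(1-e_1')}{1+\epsilon}\Big).
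\]
The product $\epsilon\eta$ does not depend on $n$ and is of exact order $\rho^{-5/2}$. For large fixed $\rho$ and all large $n$, the error is thus at most $e_1-\rho^{-3}$. \qed

\section{Proof of Lemma~\ref{lem:vol}; Volume of a Neighborhood}\label{app:vol}
Let $\sQ=[-1,1]^n$. A linear change of variables gives
\[
\frac{\Vol(\sA_\fh+\sB^n_\rho)}{\Vol(\sA_\fh)}=2^{-n}\Vol(\sQ+\sE),
\]
where $\sE$ is a centered ellipsoid with squared semi-axes $v_i^2=\rho^2\sigma_Z^2/(\Pm^2\lambda_i)$. Fix $\epsilon>0$ and let $\sB=\sB^n_{\epsilon\sqrt n}$. The convolution of the indicators of $\sQ+\sB$ and $\sE+\sB$ is at least $\Vol(\sB)$ at every point of $\sQ+\sE$. Integrating it gives Ruzsa's triangle inequality
\[
\Vol(\sQ+\sE)\le\Vol(\sQ+\sB)\,\frac{\Vol(\sE+\sB)}{\Vol(\sB)} .
\]
The first factor satisfies
\[
\Vol(\sQ+\sB)\le\int_{\R^n}\exp\big(\epsilon n-\operatorname{dist}(\fx,\sQ)^2/\epsilon\big)\dd\fx=\eu^{\epsilon n}\big(2+\sqrt{\pi\epsilon}\big)^n .
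\]
By \eqref{eq:ell}, the second is at most
\[
(1+\epsilon)^{n/2}\prod_{i=1}^n\Big(1+\frac{v_i^2}{\epsilon^3n}\Big)^{1/2}=(1+\epsilon)^{n/2}\,2^{o(n)} .
\]
The last step uses \textbf{C3} and $\log(1+Cx)\le\max\{C,1\}\log(1+x)$ for $C,x\ge0$. Let $n\to\infty$ and then $\epsilon\to0$. \qed

\section{Proof of Lemma~\ref{lem:sub}; Separation in Few Directions}\label{app:sub}
We use an energy increment argument of the kind used for weak regularity lemmas \cite{FK}. Choose $\epsilon\in(0,1-e_2)$ with $Q^{-1}(e_1)+Q^{-1}(e_2+\epsilon)\ge d_1$. Let $g$ be the test of $\fc$. For a vector $\fv$ and a subspace $\sV$ define
\[
f(\fv)=\E g(\fc+\fv+\fZ),\qquad g_\sV=\E[g(\fc+\fZ)\mid\Pi_\sV\fZ],\qquad\xi_\fv=\eu^{\langle\fv,\fZ\rangle-\|\fv\|^2/2}.
\]
We have $f(\fv)=\E[g(\fc+\fZ)\xi_\fv]$ and $\E[\xi_\fv\mid\Pi_\sV\fZ]=\xi_{\Pi_\sV\fv}$. It follows that
\[
f(\Pi_\sV\fv)=\E[g_\sV\,\xi_\fv].
\]
Apply this identity to $\sV$ and to $\sV'=\sV+\R\fv$. Since $\E\xi_\fv^2=\eu^{\|\fv\|^2}$, the Cauchy--Schwarz inequality gives, for $\|\fv\|\le2\rho$,
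\[
|f(\fv)-f(\Pi_\sV\fv)|^2\le\eu^{4\rho^2}\,\E(g_{\sV'}-g_\sV)^2=\eu^{4\rho^2}\big(\E g_{\sV'}^2-\E g_\sV^2\big).
\]
Start with $\sV=\{\mathbf 0\}$. As long as some $\fv$ with $\|\fv\|\le2\rho$ has $|f(\fv)-f(\Pi_\sV\fv)|>\epsilon$, replace $\sV$ by $\sV+\R\fv$. Each step raises $\E g_\sV^2\in[0,1]$ by more than $\epsilon^2\eu^{-4\rho^2}$. The process therefore stops after at most $k=\lceil\epsilon^{-2}\eu^{4\rho^2}\rceil$ steps. Let $\sV_\fc$ be the final subspace.

For any other codeword $\fc'$ we have $\|\fc'-\fc\|\le2\rho$ and $f(\fc'-\fc)\le e_2$. Hence $f(\Pi_{\sV_\fc}(\fc'-\fc))\le e_2+\epsilon$. Since $f(\mathbf 0)\ge1-e_1$, \eqref{eq:NP} gives $\|\Pi_{\sV_\fc}(\fc'-\fc)\|\ge d_1$. \qed

\begin{thebibliography}{99}
\bibitem{AD89} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, 1989.
\bibitem{SPBD22} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over channels with power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 1, 2022.
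\bibitem{Galaxy} H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2025.
\bibitem{CDBW} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.
\bibitem{HB} J. E. W. Huffmann and H. Boche, ``Deterministic identification over additive Gaussian channels,'' arXiv:2608.27243, 2026.
\bibitem{SD} M. J. Salariseddigh and C. Deppe, ``Identification for ISI Gaussian channels,'' arXiv:2603.14246, 2026.
\bibitem{SDcol} M. J. Salariseddigh and C. Deppe, ``Identification for colored Gaussian channels,'' arXiv:2604.04674, 2026.
\bibitem{SDmimo} M. J. Salariseddigh and C. Deppe, ``Gaussian identification in MIMO channels,'' arXiv:2610.22931, 2026.
\bibitem{CDBWrel} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Rate-reliability tradeoff for deterministic identification over Gaussian channels,'' arXiv:2602.12182, 2026.
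\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\bibitem{BS} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' arXiv:1106.1017, 2011.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 11, 2022.
\bibitem{DWW} A. Dvoretzky, A. Wald, and J. Wolfowitz, ``Relations among certain ranges of vector measures,'' \emph{Pacific J. Math.}, vol. 1, 1951.
\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. Univ. of California Press, 1958.
\bibitem{Vaaler} J. D. Vaaler, ``A geometric inequality with applications to linear forms,'' \emph{Pacific J. Math.}, vol. 83, no. 2, 1979.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
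\bibitem{BBMST} P. Balister, B. Bollob\'as, R. Morris, J. Sahasrabudhe, and M. Tiba, ``Flat Littlewood polynomials exist,'' \emph{Ann. of Math.}, vol. 192, no. 3, 2020.
\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol. 19, no. 2, 1999.
\end{thebibliography}

\end{document}
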